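# The Exact Limit of Positional Identifiability under Hybrid Graph Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid positional encodings describe a node by its distances to anchors and by quantized squares of low-frequency Laplacian eigenvectors. Counting arguments bound how many nodes such a code can distinguish, but they come without matching constructions. We determine the optimal bound. With $n$ nodes, $D$ distance profiles, $m$ eigenvectors and quantization step $\eta$, the optimal localization success is at most an explicit function $\psi(n/D,m,\eta)$. After discounting the anchors' own profiles, simple unweighted graphs attain this value up to $n^{-c}$, for every $D$, every $m$ and every $\eta\le n^c$, where $c>0$ is an absolute constant. At fixed resolution, the limit is attained even by 3-regular graphs with two anchors, once $D$ exceeds a power of $\log n$. We obtain exact error curves and a necessary and sufficient condition for a budget to fail on all graphs.

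## 1 Introduction

Graph learning models use positional encodings to tell nodes apart. Common choices are distances to reference nodes (You et al., 2019; Li et al., 2020) and sign-invariant functions of Laplacian eigenvectors (Lim et al., 2023). At finite precision, several nodes may receive the same code, and a decoder that sees only the code cannot separate them.

Yan et al. (2026a, Theorem 4) quantified this obstruction for the hybrid code $F$ that combines both signals. For every $L>0$, they proved

$$|\operatorname{Im}F|\le D\,(\lceil L/\eta\rceil+1)^m+\frac{mn}{L}.\tag{1}$$

The strongest later bound we know of replaces the box by a simplex (Yan et al., 2026b, Theorem 1):

$$|\operatorname{Im}F|\le D\binom{\lfloor L/\eta\rfloor+m}{m}+\frac{mn}{L}.\tag{2}$$

Both proofs use only that eigenvectors have unit norm. The vectors must also be orthogonal, solve the eigenvalue equation of an unweighted graph, and lie at the bottom of its spectrum. These constraints could conceivably force a much smaller bound.

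**Motivation:** *What is the best possible bound in terms of $n,D,m,\eta$, and do the actual eigenvectors of some graph attain it?*

We answer this by solving a linear program over codebooks and then building graphs whose distances and eigenvectors realize its optimum.

**Outline & Primary Contributions:**

1. We sharpen (1) and (2), and prove that the new converse is attained up to a polynomially small error, at arbitrarily fine resolution (Theorems 2 and 3).
2. We attain the same limit with 3-regular graphs and two anchors (Theorem 4).
3. We derive exact error curves and characterize the budgets that fail on all graphs (Corollary 6). We also show that knowing the spectrum can give much stronger bounds (Proposition 5).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the bounds, and Section 5 evaluates them.

## 2 Literature Review

### 2.1 Hybrid Positional Encodings

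The observation-map formulation and the total-energy constraint are due to Yan et al. (2026a). Yan et al. (2026b) introduced simplex counting and a collision criterion for successful localization. On random regular graphs, they prove achievability for a Gaussian surrogate of the eigenvectors. Their result for actual eigenvectors assumes a collision estimate.

### 2.2 Prescribing Spectral Data

Babecki and Shiroma (2022) show that any orthogonal basis containing the constant vector is a Laplacian eigenbasis of a positively weighted graph. Colin de Verdière (1987) prescribes finite parts of the spectrum of a manifold by making it approximate a weighted graph. Our weighted kernel is in the spirit of the first work. Our 3-regular construction follows the principle of the second.

### 2.3 Rounding and Sparsification

We round weights with the Gram–Schmidt walk (Bansal et al., 2019). Appending coordinate vectors to its input is an idea of Harshaw et al. (2024). We also sparsify by sampling edges, as in Spielman and Srivastava (2011), and use the three-coordinate description of the honeycomb (Stojmenović, 1997).

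### 2.4 Relation to Our Work

Our converse is a short refinement of (2). Most of the work lies in attaining it. This requires an unweighted graph in which individual eigenvectors are controlled to within a quantization cell, while the anchors produce a prescribed partition. The cells can have width of order $1/n$, far below the noise created by sampling edges independently.

## 3 Problem Formulation

Let $G=(V,E)$ be a connected simple graph on $n$ vertices, with distinct anchors $\mathcal A=(a_1,\dots,a_k)$, where $k\ge0$. The *profile* of $v$ is $(d_G(v,a_l))_{l\le k}$. Write $D(G,\mathcal A)$ for the number of attained profiles.

Let $\phi_1,\dots,\phi_n$ be an orthonormal eigenbasis of the normalized Laplacian $\mathcal L$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. For $1\le m\le n-1$ and $\eta>0$, put

$$X_m(v)=n\big(\phi_2(v)^2,\dots,\phi_{m+1}(v)^2\big),\qquad F(v)=\big((d_G(v,a_l))_{l\le k},\ \lfloor X_m(v)/\eta\rfloor\big),$$

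with the floor taken coordinatewise. Normalization gives

$$\sum_{v\in V}|X_m(v)|_1=mn.\tag{3}$$

A decoder can recover exactly one vertex per attained code. The optimal error for a uniform vertex is therefore $\operatorname{Err}^*(F)=1-|\operatorname{Im}F|/n$ (Yan et al., 2026a, Lemma 1).

For an integer $1\le D\le n$, define

$$e(n,D,m,\eta)=\min\{\operatorname{Err}^*(F): |V|=n,\ D(G,\mathcal A)\le D\},$$

where the minimum is over graphs, anchors and eigenbases. This is the strongest error bound that any theorem in these four parameters can assert.

## 4 Theoretical Analysis

We first optimize over abstract codebooks and then realize the optimum in graphs. All proofs are in Appendix A.

### 4.1 The optimal codebook

For $\nu\ge1$ and integers $T\ge1$, define

$$S_m(T)=\frac1{m+1}\binom{T+m}{m},\qquad \psi(\nu,m,\eta)=\min\left\{1,\ \min_{T\ge1}\left[\frac{S_m(T)}{\nu}+\frac{m}{\eta T}\right]\right\}.$$

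**Lemma 1.** *The number $\psi(\nu,m,\eta)$ is the maximum of $\nu^{-1}\sum_zp_z$ over all $p:\mathbb Z_{\ge0}^m\to[0,1]$ with*

$$\sum_zp_z\le\nu,\qquad \sum_z|z|_1\,p_z\le\frac{m\nu}{\eta}.$$

*Some maximizer has finite support and depends only on $|z|_1$.*

**Theorem 2 (Converse).** *If $D(G,\mathcal A)\le D\le n$, then $|\operatorname{Im}F|\le n\,\psi(n/D,m,\eta)$. In particular, for every integer $T\ge1$,*

$$|\operatorname{Im}F|\le\frac{D}{m+1}\binom{T+m}{m}+\frac{mn}{\eta T}.\tag{4}$$

*If $k<D$, then also*

$$|\operatorname{Im}F|\le k+n\,\psi\!\left(\frac{n}{D-k},m,\eta\right).\tag{5}$$

*For $T=\lfloor L/\eta\rfloor+1$, the right side of (4) is strictly smaller than those of (1) and (2).*

### 4.2 Matching achievability

The main result is that (5) is attained.

**Theorem 3 (Achievability).** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le D\le n$, $1\le m\le n-1$ and $\eta>0$ satisfy $\min\{m,\eta\}\le n^c$. Then some connected simple graph on $n$ vertices, with $k=\lceil\log_2D\rceil$ anchors, has $D(G,\mathcal A)\le D$ and, for every eigenbasis,*

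$$\frac{|\operatorname{Im}F|}{n}\ge\psi\!\left(\frac{n}{D-k},m,\eta\right)-n^{-c}.$$

The upper and lower bounds on the success probability differ by at most $n^{-c}+k/n$. No lower bound on $\eta$ is needed, and the case $D=1$ is the purely spectral code.

### 4.3 Three-regular graphs with two anchors

The graphs built for Theorem 3 are dense. The limit can also be reached with degree three.

**Theorem 4.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ be even, $D\le n$, $1\le m\le n-1$, and*

$$\eta+\eta^{-1}+\log n\le D^c.$$

*Then some connected simple 3-regular graph on $n$ vertices, with two anchors, has $D(G,\mathcal A)\le D$ and, for every eigenbasis,*

$$\frac{|\operatorname{Im}F|}{n}\ge\psi(n/D,m,\eta)-D^{-c}.$$

In both constructions, the eigenvectors used to separate nodes have simple eigenvalues. Separated energies differ by at least $\eta$, so the conclusions survive any shift of the quantization grid.

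### 4.4 Using the spectrum

By Theorem 3, a substantially stronger converse needs more information about the graph. The heat trace can supply it.

**Proposition 5.** *Let $G$ have maximum degree $\Delta$, let $D=D(G,\mathcal A)$, and draw $\eta$ uniformly from $[\eta_0,2\eta_0]$. For every $t>0$,*

$$\mathbb E\,|\operatorname{Im}F|\le2\Delta D\operatorname{tr}e^{-t\mathcal L}+\frac{9\Delta^2n}{\eta_0}\sum_{j=2}^{m+1}\sqrt{t\lambda_j}.$$

For example, a discrete torus of fixed dimension $\kappa$ with equal sides has $\lambda_j\asymp(j/n)^{2/\kappa}$ for $j\ge2$. Hence $\operatorname{tr}e^{-t\mathcal L}\le1+O(nt^{-\kappa/2})$. Take $t=(KD)^{2/\kappa}$ with $K\to\infty$ slowly. The expected error then tends to one whenever $D=o(n)$ and $Dm^{\kappa+1}=o(n\eta_0^\kappa)$. At fixed $\eta_0$, this rules out polynomially many eigenvectors in $n/D$, whereas (1), (2) and (4) rule out only logarithmically many.

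## 5 Analytical Evaluation

The limit has a closed form in the two standard regimes. Let $g(x)=(1+x)\log(1+x)-x\log x$.

**Corollary 6.** *Let $n\to\infty$ with $\min\{m,\eta\}\le n^c$, and suppose that $D=1$ or $D\to\infty$. Write $\nu=n/D$ and $e=e(n,D,m,\eta)$. Then*

$$e=1-\psi(\nu,m,\eta)+o(1).$$

*If also $\nu\to\infty$, the following hold.*

*(a) If $m$ is fixed and $\nu\eta^m\to\beta\in(0,\infty)$, then*

$$1-e\to\min\left\{1,\left(\frac{(m+1)^m}{m!\,\beta}\right)^{1/(m+1)}\right\}.$$

*(b) If $\eta$ is fixed and $(\log\nu)/m\to\rho\in(0,\infty)$, then*

$$1-e\to\min\left\{1,\frac1{\eta\,g^{-1}(\rho)}\right\}.$$

*(c) Let $T_*$ be the least integer $T\ge1$ with $\binom{T+m}{m}\ge\nu$. Then $e\to1$ if and only if $\eta T_*/m\to\infty$.*

Table 1 compares the three converses in regime (a), each optimized over its free parameter.

**Table 1:** Values of $\beta=\lim n\eta^m/D$ for which vanishing error is excluded.

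| Bound | Excluded range | Sharp |
|---|---|---|
| Box (1) | $\beta>(m+1)^{m+1}$ | no |
| Simplex (2) | $\beta>(m+1)^{m+1}/m!$ | no |
| Theorem 2 | $\beta>(m+1)^m/m!$ | yes |

In regime (b), vanishing error becomes possible at $m\sim(\log\nu)/g(1/\eta)$, and the optimal error rises continuously below this value. For $\eta=1$, the critical dimension is $\frac12\log_2\nu$. Half as many eigenvectors give an optimal success probability of about $0.185$. By Theorem 4, the same curve holds for 3-regular graphs with two anchors, once $D$ exceeds a fixed power of $\log n$.

## Limitations

**Parameter range.** The constant $c$ is small and not optimized. We do not treat the case in which both $m$ and $\eta$ exceed $n^c$. For bounded $D\ge2$, sharpness is proved for $k=\lceil\log_2D\rceil$ anchors, without optimizing over $k$.

**Size of the gain.** Theorem 2 improves the critical graph size in Table 1 by a factor $m+1$ over (2). As a bound on success probability, the optimized form of (2) is within a factor two of it. Theorem 3 shows that essentially no larger gain is possible in these parameters.

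**Scope.** The extremal graphs are designed, and the results do not predict the error on typical graphs or in trained models. Proposition 5 averages over $\eta$ and is not claimed to be sharp. We report no experiments.

## A Proofs for Sections 4 and 5

### A.1 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* There are $\binom{t+m}{m}$ points $z$ with $|z|_1\le t$, so

$$\sum_z(T-|z|_1)_+=\sum_{t=0}^{T-1}\binom{t+m}{m}=T\,S_m(T).\tag{6}$$

Multiply $T\le|z|_1+(T-|z|_1)_+$ by $p_z$ and sum. This gives $\sum p_z\le m\nu/(\eta T)+S_m(T)$, so the maximum is at most $\psi$.

Conversely, $S_m(T)\ge1$ implies $\psi\nu\ge1$. Choose $T\ge1$ with $\binom{T-1+m}{m}\le\psi\nu<\binom{T+m}{m}$. Set $p_z=1$ for $|z|_1<T$, and spread the rest of the mass $\psi\nu$ evenly over $|z|_1=T$. By (6) and the definition of $\psi$,

$$\sum_z|z|_1p_z=T\psi\nu-T\,S_m(T)\le m\nu/\eta.\qquad\square$$

*Proof of Theorem 2.* Let $Dp_z$ be the number of attained codes with spectral part $z$. Then $p_z\le1$. Choosing one vertex per code and using (3) shows that $p$ is feasible for $\nu=n/D$. Lemma 1 gives the first claim.

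Each anchor has a profile shared by no other vertex. The other vertices therefore have at most $D-k$ profiles, and the same argument applied to them gives (5).

Finally, (6) implies

$$\frac12\binom{\lfloor T/2\rfloor+m}{m}\le S_m(T)\le\binom{T-1+m}{m}\le T^m.\tag{7}$$

For $T=\lfloor L/\eta\rfloor+1$ we have $\eta T>L$, which proves the comparison. $\square$

Taking $L=\eta T/2$ in (2) and using (7) gives the factor two mentioned under Limitations.

### A.2 From codebooks to weighted graphs

**Conventions.** We use parameters $0<\epsilon\le1/10$ and $P\ge m\epsilon^{-1}\log n$. Write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le P^Cb$ for an absolute constant $C$. A quantity is *large* if it exceeds $P^C$ for a sufficiently big absolute $C$. The constant $c$ is chosen last. Unmarked norms are Euclidean or operator norms.

Call a vertex set *$\eta$-separated* if any two members have different profiles or differ by at least $\eta$ in a coordinate of $X_m$. The code is injective on such a set, for step $\eta$ and every smaller step.

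**Lemma 7.** *The function $\psi$ is nonincreasing in $\nu$, and $\psi(\theta\nu,m,\eta)\ge\psi(\nu,m,\eta)/\theta$ for $\theta\ge1$. Moreover, $\psi=1$ in each of these cases:*

*(i) $\eta\le\frac12\nu^{-1/m}$;*

*(ii) $\nu\le n$ and $2(1+\eta)\log_2n\le m\le n-1$.*

*Proof.* The first two claims follow from the definition. For the others, it suffices to check $\binom{T+m}{m}\ge(m+1)\nu$ when $T>m/\eta$. In (i), the binomial coefficient is at least $(T/m)^m\ge2^m\nu$. In (ii), it is at least $2^{\min\{T,m\}}\ge n^2$. $\square$

Adding eigenvectors only refines the code. By (ii), we may assume in Theorems 3 and 4 that

$$m\le\lceil2(1+\eta)\log_2n\rceil.\tag{8}$$

Let $N\le n$ be large. A *frame* is a family $x_1,\dots,x_N\in\mathbb R^m$ with

$$\sum_ix_i=0,\qquad\sum_ix_ix_i^{\top}=N\,\mathrm{Id},\qquad|x_i|^2\le4m/\epsilon.$$

**Lemma 8 (Completion).** *Let $I\subset[N]$ have $|I|\le(1-\epsilon)N$. Suppose that $(x_i)_{i\in I}$ satisfies $|x_i|^2\le2m/\epsilon$, and that $u=\sum_Ix_i$ and $\Sigma=\sum_Ix_ix_i^\top$ satisfy $|u|\lesssim\sqrt N$ and $\Sigma\preceq(1-\epsilon)N\,\mathrm{Id}$. Then the family extends to a frame. If $m=1$, every subinterval of $[-\epsilon,\epsilon]$ of length $\xi\ge N^{-1/2}$ contains $\gtrsim\xi N$ of the added points.*

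*Proof.* Put $R=N-|I|$ and $C_0=(N\,\mathrm{Id}-\Sigma)/R-uu^\top/R^2$. The eigenvalues of $C_0$ lie in $[\epsilon/2,1/\epsilon]$.

For $1\le i\le R$, let $w_i=(\sqrt2\cos(2\pi ij/R))_{j\le m}$. Since $R>2m$, we have $\sum w_i=0$ and $\sum w_iw_i^\top=R\,\mathrm{Id}$. Add the points $-u/R+C_0^{1/2}w_i$. They have sum $-u$, second-moment matrix $N\,\mathrm{Id}-\Sigma$, and norms at most $1+\sqrt{2m/\epsilon}\le2\sqrt{m/\epsilon}$.

For $m=1$, they oscillate about $-u/R$ with amplitude at least $\sqrt\epsilon\ge3\epsilon$, in steps of size $\lesssim1/N$. This gives the last claim. $\square$

We call $[N]\setminus I$ the *reserve*.

**Lemma 9 (Codebook).** *Let $1\le J\le N$ and $\mathcal B_1,\dots,\mathcal B_k\subseteq[J]$, with $0\le k\le P$. There are a frame, a set $I$, and labels $b:[N]\to[J]$ equal to $1$ on the reserve, such that:*

*(a) $(\psi(N/J,m,\eta)-5\epsilon)N\le|I|\le(1-\epsilon)N$;*

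*(b) distinct $i,i'\in I$ with equal labels satisfy $|x_{ij}^2-x_{i'j}^2|\ge(1+\epsilon)\eta$ for some $j$;*

*(c) $\big|\sum_{i:\,b(i)\in\mathcal B_l}x_i\big|\lesssim\sqrt N$ for each $l$.*

*Proof.* Take the symmetric maximizer $p$ of Lemma 1 for $\nu=N/J$. Reset $p_z$ to zero when $\eta|z|_1>m/\epsilon$. By Markov's inequality, this loses mass at most $\epsilon\nu$.

Select each pair $(b,z)\in[J]\times\mathbb Z_{\ge0}^m$ independently with probability $(1-3\epsilon)p_z$. Give a selected pair the label $b$ and the coordinates $\pm\sqrt{(1+\epsilon)\eta z_j}$, with independent uniform signs. Let $I$ index the selected pairs. Then (b) holds and $|x_i|^2\le2m/\epsilon$.

We have $(\psi-4\epsilon)N\le\mathbb E|I|\le(1-3\epsilon)N$. By symmetry, $\mathbb E\Sigma$ is a multiple of the identity, with coefficient at most $(1-3\epsilon)(1+\epsilon)N\le(1-2\epsilon)N$. The vector $u$ and the sums in (c), restricted to $I$, have mean zero.

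These objects have $\lesssim1$ scalar entries in total. Each entry is a sum of independent terms of size $\lesssim1$ that vanish on unselected pairs, so its variance is $\lesssim N$. By Chebyshev's inequality, some outcome has every entry within $\tilde O(\sqrt N)$ of its mean. Apply Lemma 8. The reserve has sum $-u$, so (c) holds. $\square$

Put $\gamma=P^{-3}\min\{1,\eta\}$. Moving two frame points by at most $\gamma$ each changes the difference in (b) by at most $10\gamma\sqrt P\le\epsilon\eta$. The difference thus remains at least $\eta$.

Given a frame, let $x^j=(x_{ij})_{i\le N}$ and define

$$d=\frac N2,\qquad\mu_j=\frac{\epsilon(m+1-j)}{8m^2},\qquad W=\frac12\Big(\mathbf 1\mathbf 1^\top+\sum_{j=1}^m\mu_jx^j(x^j)^\top\Big).$$

All entries of $W$ lie in $[1/4,3/4]$. The matrix $W/d$ has eigenvalue $1$ on $\mathbf 1$, eigenvalue $\mu_j$ on $x^j$, and eigenvalue $0$ on their orthogonal complement. Its distinct eigenvalues are at least $P^{-2}$ apart.

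### A.3 Proof of Theorem 3

Set $\epsilon=n^{-2c}$, $P=m\epsilon^{-1}\log n$, $N=n-k$ and $J=D-k$. Then $1\le J\le\min\{N,2^k\}$. By (8), $P\le n^{5c}$, so $N$ is large when $c$ is small.

It suffices to construct an $\eta$-separated set of size at least $(\psi(N/J,m,\eta)-6\epsilon)N$, because $\psi$ is monotone in $\nu$ and $6\epsilon+k/n\le n^{-c}$. By Lemma 7(i), we may increase $\eta$ and assume

$$\eta\ge\tfrac12(J/N)^{1/m}.\tag{9}$$

#### Rounding the weights

We use Theorem 1.3 of Bansal et al. (2019). For vectors $w_i$ of norm at most one and numbers $s_i^0\in[-1,1]$, there are random signs $s_i$ such that $Y=\sum(s_i-s_i^0)w_i$ satisfies $\mathbb E e^{\langle\theta,Y\rangle}\le e^{20|\theta|^2}$ for all $\theta$.

**Lemma 10.** *Given a frame and at most $N$ sets $S\subseteq[N]$, some simple graph on $[N]$ has an adjacency matrix $A_0$ for which $Z=A_0-W$ satisfies*

$$\|Z\|\lesssim\sqrt N,\qquad\|Z\mathbf 1\|_\infty\lesssim1,\qquad\|Zx^j\|_\infty\lesssim1,\qquad\|Z\mathbf 1_S\|_\infty\lesssim\sqrt N.$$

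*Proof.* Put $\hat x_i=(1,x_i)$. To each pair $i<i'$ assign the vector

$$w_{ii'}=\big(\mathbf e_{\{i,i'\}},\ \mathbf e_i\otimes\hat x_{i'}+\mathbf e_{i'}\otimes\hat x_i\big),$$

where $\mathbf e$ denotes a standard basis vector. Its norm is $\lesssim1$. Rescale these vectors and apply the cited theorem with initial values $2W_{ii'}-1$. The positive signs are the edges.

Let $Z'$ be the off-diagonal part of $Z$. Then $Y=\sum_{i<i'}Z'_{ii'}w_{ii'}$ is subgaussian with parameter $\lesssim1$. The entries of $Z'\mathbf 1$ and $Z'x^j$ are coordinates of $Y$. Each entry of $Z'\mathbf 1_S$ is $\langle\theta,Y\rangle$ with $|\theta|\le\sqrt N$. For a unit vector $y$, the number $y^\top Z'y$ has this form with $|\theta|\le\sqrt2$.

A union bound over these entries and over a $1/4$-net of the unit sphere, of size at most $9^N$, gives all four estimates for $Z'$. The diagonal entries of $Z$ are bounded by one, so the estimates hold for $Z$. $\square$

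#### Attaching the anchors

Assign distinct words in $\{0,1\}^k$ to the $J$ labels, giving label $1$ the all-ones word. Let $\mathcal B_l$ consist of the labels whose $l$-th bit is one.

Take a labeled frame with properties (a)–(c) of Lemma 9. Apply Lemma 10, with the reserve among the sets $S$. Add $k$ new vertices $a_l$, joining $a_l$ to $i$ exactly when $b(i)\in\mathcal B_l$.

Every $i\in[N]$ has $\gtrsim N$ neighbors in the reserve, and the reserve is adjacent to all anchors. Hence $d_G(i,a_l)$ is $1$ if $b(i)\in\mathcal B_l$ and $2$ otherwise. Two vertices of $[N]$ share a profile exactly when they share a label, and $D(G,\mathcal A)\le J+k=D$.

Let $A$ be the adjacency matrix, and extend $W$ and $x^j$ by zero to the anchors. The anchor edges contribute a matrix of norm at most $\sqrt{kN}$. Lemma 10 and property (c) give, with $t=1$,

$$\|A-W\|\lesssim\sqrt N,\quad\|(A-W)x^j\|\lesssim t\sqrt N,\quad\max_{i\le N}|\deg i-d|\lesssim t,\quad\deg a_l\ge\epsilon N.\tag{10}$$

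**Lemma 11.** *Suppose (10) holds with $1\le t\le N^{1/10}$. Then $G$ is connected and $\lambda_2,\dots,\lambda_{m+1}$ are simple. For $j\le m$ and suitable signs,*

$$1-\lambda_{j+1}=\mu_j+\tilde O(N^{-1/2}),\qquad\|\sqrt N\phi_{j+1}-x^j\|\lesssim tN^{-1/2}.$$

*Proof.* Let $\Gamma$ be the degree matrix and $M=\Gamma^{-1/2}A\Gamma^{-1/2}$. By (10), $\|M-W/d\|\lesssim N^{-1/2}$. Weyl's inequality gives the eigenvalue claims and $\lambda_2>0$.

Put $y=(\Gamma/d)^{1/2}x^j$. Then $\|y-x^j\|\lesssim tN^{-1/2}$, and

$$(M-\mu_j)y=(d\,\Gamma)^{-1/2}\big[(A-W)x^j-\mu_j(\Gamma-d)x^j\big]$$

has norm $\lesssim tN^{-1/2}$. All eigenvalues of $M$ other than $1-\lambda_{j+1}$ are at least $P^{-2}/2$ from $\mu_j$. So the component of $y$ orthogonal to $\phi_{j+1}$ has norm $\lesssim tN^{-1/2}$. Since $\|x^j\|=\sqrt N$, the claim follows. $\square$

#### Case 1: $\eta\ge N^{-2/3}$

Use the frame of Lemma 9. By Lemma 11, the vector $\sqrt N(\phi_2(i),\dots,\phi_{m+1}(i))$ lies within $\gamma$ of $x_i$, except for $\lesssim N^{-1}\gamma^{-2}\lesssim N^{1/3}$ indices. Replacing the scale $N$ by $n$ only enlarges energy differences. The remaining vertices of $I$ form the required separated set.

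#### Case 2: $\eta<N^{-2/3}$

By (9), we have $m=1$, $\eta\ge J/(2N)$ and $J\le2N^{1/3}$. The error in Lemma 11 can now exceed a cell width. We choose the frame explicitly and then repair the graph.

*The frame.* Put $\nu=N/J$ and $\psi=\psi(\nu,1,\eta)$. If $\psi<2\epsilon$, the complete graph proves the theorem, so assume $\psi\ge2\epsilon$. Taking $T=\lceil\sqrt{2\nu/\eta}\,\rceil$ gives $\psi\le\sqrt{2/(\nu\eta)}+1/\nu$. In particular, $\sqrt{2\nu\eta}\le2/\epsilon$.

Let $I$ index the pairs $(b,z)$ with $b\in[J]$ and

$$0\le z<z_1:=\big\lfloor(1-\epsilon)\min\{\nu,\sqrt{2\nu/\eta}\}\big\rfloor.$$

Give $(b,z)$ the label $b$ and the value $\pm\sqrt{(1+\epsilon)\eta z}$, with sign $+$ exactly when $z<z_0$. Then $(\psi-2\epsilon)N\le|I|\le(1-\epsilon)N$, every $x_i^2$ is at most $2/\epsilon$, and

$$\Sigma\le(1+\epsilon)\eta Jz_1^2/2\le(1-\epsilon)N.$$

As $z_0$ runs from $0$ to $z_1$, the sum over one label changes sign in steps of size $\lesssim1$. Choose $z_0$ so that this sum is $\tilde O(1)$. Since $J\le2N^{1/3}$, Lemma 8 applies and yields a frame with properties (a)–(c). Write $x=x^1$.

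*The repair.* Put $\xi=N^{-1/10}$. Partition $[-\epsilon,\epsilon]$ into intervals of lengths between $\xi/2$ and $\xi$. A *bin* is the set of reserve vertices whose values lie in one interval. Build the graph as above, including the bins among the sets of Lemma 10. Every $v\in I$ then has $\gtrsim\xi N$ neighbors and $\gtrsim\xi N$ non-neighbors in each bin.

Process the vertices $v\in I$ in turn, writing $\zeta_v=((A-W)x)_v$ for the current row error.

1. Add or delete $\lesssim1$ edges from $v$ to a bin, to make $\deg v=\lfloor d\rfloor$. We still have $|\zeta_v|\lesssim1$.
2. While $|\zeta_v|>2\xi$, let $\tau$ be the point of $[-\epsilon,\epsilon]$ nearest to $-\zeta_v$. Delete an edge from $v$ to the bin of $0$, and add an edge from $v$ to the bin of $\tau$.

An exchange changes $\zeta_v$ by $\tau$, up to an error of $2\xi$. It therefore ends the loop or lowers $|\zeta_v|$ by at least $\epsilon/2$. So each $v$ needs $\lesssim1$ changes, and they affect no other row in $I$.

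For each change, choose the eligible reserve vertex that has been used least. There are $\lesssim N$ changes in total and always $\gtrsim\xi N$ eligible vertices. Each reserve vertex is thus used $\lesssim1/\xi$ times. The profiles on $[N]$ are unchanged, and (10) holds with $t=1/\xi$.

*The eigenvector.* Let $f=\sqrt{dN}\,\Gamma^{-1/2}\phi_2$ and $h=f-x$. Lemma 11 and (10) give $\|h\|\lesssim\xi^{-1}N^{-1/2}$. At $v\in I$, the equation $Af=(1-\lambda_2)\Gamma f$ reads

$$(1-\lambda_2)\lfloor d\rfloor f_v=\mu_1\Big(d+\tfrac12\langle x,h\rangle\Big)x_v+\tfrac12\sum_{i\le N}h_i+\zeta_v+((A-W)h)_v.$$

The quantities $\langle x,h\rangle$, $\sum_{i\le N}h_i$ and $\|(A-W)h\|$ are all $\tilde O(1/\xi)$. In particular, the last term of the equation has absolute value at most $\xi$ outside $\lesssim\xi^{-4}=N^{2/5}$ vertices. On the rest of $I$,

$$\sqrt N\phi_2(v)=\alpha(x_v+\beta)+\tilde O(\xi/N),\tag{11}$$

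where $\alpha$ and $\beta$ do not depend on $v$, $|\alpha-1|\lesssim N^{-1/2}$ and $|\beta|\lesssim N^{-9/10}$.

Also discard those $v$ for which $|x_v|$ is within $N^{-1/4}$ of $0$ or of $\sqrt{(1+\epsilon)\eta z_0}$. Their number is $\lesssim J(N^{-1/4}/\eta+1)\lesssim N^{3/4}$. By the choice of signs, any two remaining vertices satisfy $|x_v+x_w|\ge2N^{-1/4}$. If they are distinct and share a label, then

$$\alpha^2\big|(x_v+\beta)^2-(x_w+\beta)^2\big|\ge\alpha^2\big(1-|\beta|N^{1/4}\big)\,|x_v^2-x_w^2|\ge(1+\epsilon/2)\eta.$$

The error in (11) changes this difference by $\tilde O(\xi/N)=\tilde O(\xi\eta)$, which is at most $\epsilon\eta/2$. The remaining vertices are therefore $\eta$-separated, and fewer than $\epsilon N$ were discarded. $\square$

### A.4 Proof of Theorem 4

We sparsify $W$, replace each vertex by a honeycomb tile, and replace each edge by a long path. The anchors will identify a tile's label and the position within the tile. The eigenvectors will distinguish tiles with the same label.

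Set $\epsilon=D^{-2c}$ and $P=m\epsilon^{-1}(1+\eta^{-1})\log n$. Then $\gamma\ge P^{-4}$, and (8) gives $P\le D^{7c}$. Let $J=\lceil P^{C_1}\rceil$, with $C_1\ge1$ chosen so that Lemma 9 applies whenever $J\le N\le n$. Put

$$\delta=P^{-26},\quad q=2\lceil6\delta^{-2}\log n\rceil,\quad\Lambda=\lceil q/\delta\rceil+3J+3,\quad N=\lceil(1+\epsilon)Jn/D\rceil.$$

Thus $J,q,\Lambda\lesssim1$, while $n/N\ge D/(2J)$ is large when $c$ is small. Take the labeled frame of Lemma 9, with no sets $\mathcal B_l$, and its matrix $W$.

#### Step 1: a sparse base graph

Sample $qN/2$ independent ordered pairs, choosing $(i,i')$ with probability $W_{ii'}/(dN)$. Discard loops. The resulting multigraph $B$ has a combinatorial Laplacian $L_B$ with mean $q(\mathrm{Id}-W/d)$.

The matrix Bernstein inequality (Tropp, 2012) applies to independent centered symmetric $N\times N$ matrices with $\|Y_i\|\le K$ and $\|\sum\mathbb EY_i^2\|\le\sigma^2$. It states that

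$$\mathbb P\Big(\big\|\textstyle\sum Y_i\big\|\ge t\Big)\le2N\exp\big(-t^2/(2\sigma^2+2Kt/3)\big).$$

The Laplacian $X$ of a single edge satisfies $X^2=2X$, so we may take $K=2$ and $\sigma^2=2q$. At $t=\delta q$, the bound is at most $2N/n^2<1$. Fix $B$ with

$$\|L_B/q-(\mathrm{Id}-W/d)\|\le\delta.\tag{12}$$

The diagonal entries show that $B$ has maximum degree at most $2q$.

#### Step 2: the 3-regular graph

For an integer $r\ge q+1$, define the tile

$$H=\{(u_1,u_2,u_3)\in\mathbb Z_{\ge0}^3:u_1+u_2+u_3\in\{r-1,r\}\},$$

joining points at $\ell_1$-distance one. It has $s=(r+1)^2$ vertices. The corners $o=(r,0,0)$, $o'=(0,r,0)$ and $o''=(0,0,r)$ have degree one. Another $3(r-1)$ vertices have degree two, and the rest have degree three. Designate $2q$ degree-two vertices as *ports*.

One reaches $o$ by alternately increasing $u_1$ and decreasing another coordinate. Therefore

$$d_H(o,u)=r+|u|_1-2u_1\le2r,\qquad d_H(o',u)=r+|u|_1-2u_2.$$

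Parity determines $|u|_1$, so these two distances determine $u$.

Put $\ell=\Lambda r$ and $h=\lceil\log_2N\rceil$. Build $G$ as follows.

1. Take copies $H_1,\dots,H_N$ of $H$, with corners $o_i,o_i',o_i''$.
2. For each edge $ii'$ of $B$, join unused ports of $H_i$ and $H_{i'}$ by a path of length $\ell$, called a *link*.
3. Take two copies of the tree formed by the first $N$ leaves of the complete binary tree of depth $h$ and their ancestors. Their roots are the anchors $a_1,a_2$.
4. Join leaf $i$ of the first tree to $o_i$ by a path of length $\ell+3r\,b(i)$. Join leaf $i$ of the second tree to $o_i'$ by a path of length $\ell$. These are the *anchor paths*.
5. Raise every degree to three by attaching *caps*. A cap is $K_4$ with one edge subdivided, attached by an edge at its subdividing vertex.

The number of vertices is even and lies between $Ns$ and $Ns+\tilde O(rN)$. Choose the greatest $r$ for which it is at most $n$. Since $n/N$ is large, such an $r$ exists and is large. Maximality gives $n-Ns\lesssim rN$.

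To reach exactly $n$ vertices, enlarge one cap at each $o_i''$ by replacing $K_4$ with a connected 3-regular graph. Such graphs exist in every even order at least four. Spread the added vertices evenly, using at most two isomorphism types. Each enlarged cap has $\lesssim r$ vertices.

#### Step 3: distance profiles

Call links and anchor paths *long*. A route from an anchor that traverses two long paths has length at least $h+2\ell$. Since $\ell>3rJ+2r$, the direct route to any tile vertex is shorter. For the copy $v\in H_i$ of $u\in H$, we get

$$d_G(a_1,v)=h+\ell+3r\,b(i)+d_H(o,u),\qquad d_G(a_2,v)=h+\ell+d_H(o',u).$$

The profile of $v$ thus determines, and is determined by, the pair $(b(i),u)$. Tiles contribute at most $Js$ profiles.

A tree vertex is at distance at most $h$ from its own root. A shortest path from the other root enters its tree for the last time at some leaf $i$, through the anchor path. The length of that route is a function of $b(i)$ plus a tree distance of at most $2h$. Tree vertices therefore contribute $\lesssim1$ profiles.

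Now delete the tiles and trees. In a remaining component, a vertex's profile is determined by its position, the shape of the component, and the profiles of the attachment vertices. There are two kinds of component.

- Ordinary caps have five vertices and $\lesssim r$ possible attachment profiles.
- Enlarged caps, and interiors of long paths with their caps, have $\lesssim r$ vertices. They attach only at ports, corners and leaves, so there are $\lesssim1$ combinations of shape and attachment profiles.

Since $Js\le Jn/N\le D/(1+\epsilon)$ and $r\le\sqrt D$, we conclude that

$$D(G,\mathcal A)\le\frac D{1+\epsilon}+\tilde O(\sqrt D)\le D.$$

#### Step 4: comparing quadratic forms

Partition $V$ into connected sets $U_i\supseteq H_i$. Assign anchor paths to their tiles, and the interior of each link to one of its end tiles. Assign each tree vertex according to its leftmost descendant leaf, and each cap along with its attachment vertex. Then $|U_i\setminus H_i|\lesssim r$. As $r$ is large, both $s$ and $|U_i|$ lie within a factor $1\pm\delta$ of $n/N$, and

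$$\sum_{v\in U_i}d_{G[U_i]}(v,o_i)\le2rs+\tilde O(r^2)\le3rs.\tag{13}$$

Use the norms $\|f\|_V^2=n^{-1}\sum f(v)^2$ and $\|y\|_N^2=N^{-1}\sum y_i^2$. Let $\mathcal E(f)=\sum_{vw\in E}(f(v)-f(w))^2$, with a subscript denoting restriction to a subgraph. Define

$$\mathcal Q(f)=\frac{\ell}{qN}\,\mathcal E(f),\qquad\mathcal Q_0(y)=\frac1N\,y^\top(\mathrm{Id}-W/d)y.$$

Because $G$ is regular, $\mathcal Q$ has orthonormal eigenfunctions $f_j=\sqrt n\phi_{j+1}$, with eigenvalues $\sigma_0\le\sigma_1\le\cdots$. The eigenvalues of $\mathcal Q_0$ are $\omega_0=0$, $\omega_j=1-\mu_j$ for $1\le j\le m$, and $\omega_j=1$ thereafter. Its first eigenvectors are $x^0=\mathbf 1,x^1,\dots,x^m$.

*Extension.* Given $y$, let $f$ equal $y_i$ on $H_i$ and zero on the trees. Interpolate linearly on long paths, and extend constantly into caps. Then $\mathcal E(f)\le(y^\top L_By+2|y|^2)/\ell$. By (12),

$$\mathcal Q(f)\le\mathcal Q_0(y)+2\delta\|y\|_N^2,\qquad\|f\|_V^2\ge(1-\delta)\|y\|_N^2.$$

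The min–max principle gives $\sigma_j\le\omega_j+O(\delta)$ for $j\le m+1$.

*Restriction.* Given $f$, let $y=\mathcal Rf=(f(o_i))_{i\le N}$, and let $\bar y$ equal $y_i$ on $U_i$. Cauchy–Schwarz along paths and (13) give

$$\|f-\bar y\|_V^2\le\frac{3rs}{n}\,\mathcal E(f)\le\frac{3q}{\Lambda}\,\mathcal Q(f)\le3\delta\,\mathcal Q(f).\tag{14}$$

For a link $ii'$, a path from $o_i$ to $o_{i'}$ uses that link and at most $4r$ tile edges. Weighted Cauchy–Schwarz gives

$$(y_i-y_{i'})^2\le(\ell+8qr)\Big(\mathcal E_{\rm link}(f)+\frac{\mathcal E_{H_i}(f)+\mathcal E_{H_{i'}}(f)}{2q}\Big).$$

Each tile meets at most $2q$ links. Summing and using (12) yields

$$\mathcal Q_0(y)\le(1+8\delta)\,\mathcal Q(f)+\delta\|y\|_N^2.\tag{15}$$

#### Step 5: eigenvectors

On the span of $f_0,\dots,f_{m+1}$, we have $\mathcal Q(f)\le2\|f\|_V^2$. By (14), the singular values of $\mathcal R$ on this span are $1+O(\sqrt\delta)$. With (15) and min–max, this gives $\sigma_j=\omega_j+O(\sqrt\delta)$ for $j\le m+1$. So $\sigma_0,\dots,\sigma_m$ are simple.

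Polar decomposition gives an isometry within $O(\sqrt\delta)$ of $\mathcal R$ on this span. Let $y^j$ be the image of $f_j$ under it. The vectors $y^j$ are orthonormal. Since $\mathcal Q_0$ has norm at most one, (15) gives $\mathcal Q_0(y^j)\le\omega_j+O(\sqrt\delta)$.

We now use the curvature argument of Vu and Lei (2013). For $j\le m$, let $\Pi_j$ and $\Pi_j^0$ project onto the spans of $y^0,\dots,y^j$ and $x^0,\dots,x^j$. Let $t_l\in[0,1]$ be the diagonal entries of $\Pi_j$ in an ordered eigenbasis of $\mathcal Q_0$. They sum to $j+1$, so

$$\sum_{l>j}t_l=\sum_{l\le j}(1-t_l)=\tfrac12\|\Pi_j-\Pi_j^0\|_F^2.$$

It follows that

$$\frac{\omega_{j+1}-\omega_j}{2}\,\|\Pi_j-\Pi_j^0\|_F^2\le\sum_{l>j}\omega_lt_l-\sum_{l\le j}\omega_l(1-t_l)=\sum_{l\le j}\big(\mathcal Q_0(y^l)-\omega_l\big)\le O(m\sqrt\delta).$$

The gap $\omega_{j+1}-\omega_j$ is at least $\epsilon/(8m^2)$. Subtracting consecutive projections and choosing signs gives $\|y^j-x^j\|_N^2=O(m^3\epsilon^{-1}\sqrt\delta)$. With (14), we obtain

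$$\frac1n\sum_{i\le N}\sum_{v\in U_i}\big|(f_1(v),\dots,f_m(v))-x_i\big|^2=O(m^4\epsilon^{-1}P^{-13})\le\epsilon\gamma^2.$$

The last inequality holds for $n\ge n_0$, since $m^4\epsilon^{-2}\le P^4$, $\gamma^2\ge P^{-8}$ and $P\ge\log n$.

All but $\epsilon n$ vertices therefore lie within $\gamma$ of their frame points. By Step 3 and Lemma 9(b), those that belong to tiles $H_i$ with $i\in I$ are $\eta$-separated. Since $N/J\le(1+2\epsilon)n/D$, Lemmas 7 and 9 give

$$\frac{|\operatorname{Im}F|}{n}\ge\frac{|I|\,s}{n}-\epsilon\ge\psi(n/D,m,\eta)-9\epsilon.$$

Finally, $9\epsilon\le D^{-c}$, because $D^c\ge\log n$. $\square$

### A.5 Proof of Proposition 5

For $0\le x\le y$,

$$\mathbb P\big(\lfloor x/\eta\rfloor\ne\lfloor y/\eta\rfloor\big)\le\sum_{z\ge1}\mathbb P(x<z\eta\le y)=\int_x^y\sum_{z\ge1}\frac{\mathbf 1\{\eta_0\le u/z\le2\eta_0\}}{z\eta_0}\,du\le\frac{3(y-x)}{2\eta_0}.\tag{16}$$

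Here we used that the reciprocals of the positive integers in any interval $[a,2a]$ sum to at most $3/2$.

Let $\mathrm{vol}=\sum_v\deg v$ and $f_j(v)=\sqrt{\mathrm{vol}/\deg v}\,\phi_j(v)$. Partition $V$ into cells according to the integers

$$\big\lfloor n\theta f_j(v)^2/(\eta\,\mathrm{vol})\big\rfloor,\qquad\theta\in[\Delta],\quad2\le j\le m+1.$$

A vertex's cell, degree and profile determine its code. Each cell thus contains at most $\Delta D$ codes.

Let $(Y_t)$ be the stationary rate-one random walk, independent of $\eta$. Then $\mathbb Ef_j(Y_0)^2=1$ and $\mathbb Ef_j(Y_0)f_j(Y_t)=e^{-t\lambda_j}$. Cauchy–Schwarz gives

$$\mathbb E\,|f_j(Y_0)^2-f_j(Y_t)^2|\le2\sqrt{1-e^{-2t\lambda_j}}\le2\sqrt{2t\lambda_j}.\tag{17}$$

For fixed $\eta$, we argue as in the easy direction of the higher-order Cheeger inequality (Lee et al., 2014). Let $\Gamma$ be the degree matrix. The normalized vectors $\Gamma^{1/2}\mathbf 1_C$, over all cells $C$, are orthonormal. Since $e^{-t\mathcal L}$ is positive semidefinite,

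$$\sum_C\mathbb P(Y_t\in C\mid Y_0\in C)\le\operatorname{tr}e^{-t\mathcal L}.$$

At most $2\operatorname{tr}e^{-t\mathcal L}$ cells retain the walk with probability at least $1/2$. They account for the first term of the bound.

The other cells contain at most $2\,\mathrm{vol}\cdot\mathbb P(Y_0,Y_t\text{ lie in different cells})$ vertices. By (16) and (17), the average of this quantity over $\eta$ is at most

$$\frac{6\sqrt2\,n}{\eta_0}\cdot\frac{\Delta(\Delta+1)}2\sum_{j=2}^{m+1}\sqrt{t\lambda_j},$$

which is at most the second term. $\square$

### A.6 Proof of Corollary 6

Theorems 2 and 3, with Lemma 7, give

$$\Big(1-\frac{\lceil\log_2D\rceil}{D}\Big)\psi-n^{-c}\le1-e\le\psi.$$

This proves the first claim. It remains to evaluate $\psi$.

(a) Here $\eta\to0$. We always have $S_m(T)\ge T^m/(m+1)!$, with asymptotic equality when $T=\lceil L/\eta\rceil$ for fixed $L>0$. The inner minimum in $\psi$ therefore tends to

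$$\min_{L>0}\left[\frac{L^m}{(m+1)!\,\beta}+\frac mL\right].$$

The minimizer satisfies $L^{m+1}=(m+1)!\,\beta$, and the minimum is $(m+1)/L$.

(b) Stirling's formula gives $\log S_m(\lceil xm\rceil)=mg(x)+o(m)$ for fixed $x>0$. So $S_m(\lceil xm\rceil)/\nu$ tends to zero for $x<g^{-1}(\rho)$ and to infinity for $x>g^{-1}(\rho)$. Since $S_m$ is increasing, the inner minimum tends to $1/(\eta g^{-1}(\rho))$.

(c) Suppose $\psi\to0$, and let $T$ be a minimizer. By (7), eventually $\binom{\lfloor T/2\rfloor+m}{m}\le2S_m(T)<\nu$. Hence $T_*>T/2$, and $m/(\eta T_*)\le2\psi\to0$.

Conversely, suppose $\eta T_*/m\to\infty$. Fix $0<\theta<1/2$ and take $T=\lceil\theta T_*\rceil$. Either $T=1$, in which case $S_m(T)=1$, or $T\le2\theta T_*$. The polynomial $S_m$ is convex on $[0,\infty)$, with $S_m(0)\le1$ and, by (7), $S_m(T_*)<\nu$. In both cases $S_m(T)\le1+2\theta\nu$. Therefore

$$\psi\le\frac1\nu+2\theta+\frac{m}{\theta\eta T_*}\to2\theta.$$

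Letting $\theta\to0$ completes the proof. $\square$
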